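# Bounded Tradeoffs and Expected-Value Optimality in Stochastic Programs with Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Engau showed that a solution which maximizes an expected value has bounded scenario tradeoffs almost everywhere. We prove converses for multistage programs with bounded discounted payoffs. In every convex program, a policy with bounded tradeoffs almost everywhere has square-summable conditional regrets with respect to the expected value. The underlying inequality is sharp up to an absolute constant. In particular, a recurrent stationary policy of a convex time-homogeneous program is properly efficient almost everywhere if and only if it maximizes the expected value. For smooth convex programs with nondegenerate noise, we also characterize proper efficiency among all policies with small Euler residuals.

Without convexity, suppose that consecutive decisions interact only through the payoffs and that an expected-value maximizer exists. Then a fixed tradeoff bound forces the outcome to lie, with high probability, within $O(\sqrt{1-\gamma})$ of that of the maximizer, where $\gamma$ is the discount factor. Finally, for repeated smooth strongly concave problems in $n$ variables with an unknown distribution and a nondegenerate interior optimum, the best growth of tradeoffs over $N$ stages that can be guaranteed is $N^{n/2+o(1)}$. Sample average approximation with one pseudo-observation attains it.

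**Key words:** proper efficiency; tradeoffs; multicriteria optimization; multistage stochastic programming; recourse; robust optimization; sample average approximation

**MSC subject classification:** Primary: 90C29; secondary: 90C15, 90C40

## 1. Introduction

A decision under uncertainty can be viewed as a multiple criteria problem with one criterion for each scenario. The solution concepts of multiobjective programming then become tests for the methods of stochastic and robust optimization. Iancu and Trichakis [8] apply the test of Pareto efficiency and find that robust solutions may fail it. A more demanding test is the proper efficiency of Geoffrion [5], which rejects a solution if other decisions offer gains that are arbitrarily large relative to their losses.

For finitely many scenarios of positive probability, every maximizer of the expected value passes this test. Winkler [20] and Engau [2] observe that this is no longer true for infinitely many scenarios. Engau [3] therefore introduces *proper efficiency almost everywhere*, which requires a tradeoff bound only outside sets of arbitrarily small measure. He establishes this property for maximizers of expected values and of augmented Tchebycheff objectives, which combine an expected value with a worst-case regret. He interprets stochastic and robust optimization as two ends of a range of compromises, and names recourse as a topic for further research.

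### 1.1. Motivation and Scope of Paper

The aim in [3] is to find support for expected-value optimization in the boundedness of its tradeoffs. In a static problem this support is weak. Proper efficiency almost everywhere depends on the distribution only through its null sets, so it is shared by the maximizers for all equivalent distributions and by many risk-averse solutions.

We show that the situation changes when decisions are revised over time. The same requirement then singles out expected-value optimization under the *given* distribution, up to errors that we quantify. This affects robust and risk-averse dynamic programming [9, 18], which apply the same degree of caution in every stage.

Several earlier lines of work are related. For convex problems, Engau's notion has the form of the condition of no unbounded profit with bounded risk in mathematical finance [13]. For linear payoffs without coupling between stages, square-summability conditions of our type are familiar from the theory of asymptotic arbitrage of Kabanov and Kramkov [11]. Vovk [19] derives such conditions for competing forecasts by explicit betting strategies, and Ram and Ramdas [16] study optimal growth rates of such bets.

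For a policy that is *assumed* to be optimal under a prior dominating the true distribution, asymptotic optimality follows from the merging of opinions [1, 12]. Hutter [7] proves both tradeoff bounds and asymptotic optimality for policies based on Bayes mixtures. Our hypothesis is a tradeoff bound alone, and we need no prior. The decisions in our convex theorem may have consequences of unlimited duration, and the policies in our nonconvex theorem need not be optimal under any distribution.

Our proofs borrow proportional betting from Kelly [14], a convexity device for dependent sums from Hoeffding [6], and a volume argument from Rissanen [17]. The idea of gaining on a baseline while risking little against it also appears in online learning [4].

### 1.2. Main Contributions and Outline

Let $\delta(\epsilon)$ be the least tradeoff bound of a policy that is valid outside sets of probability less than $\epsilon$. Let $\rho_k$ be the normalized expected payoff that could still be gained by reoptimizing at stage $k$. Our main result, Theorem 1, shows that every policy of a convex program with stage payoffs in $[0,1]$ satisfies
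$$(1-\gamma)\sum_{k=0}^\infty\rho_k^2\le 12\log\frac{1+\delta(\epsilon)}{\epsilon}$$
with probability at least $1-2\epsilon$. It requires no smoothness, independence or mixing, and it does not involve the number of variables. Tradeoffs are thus at least exponential in the accumulated departure from expected-value optimization.

Section 2 introduces the model and two tools for estimating tradeoffs. Section 3 proves the main result and its sharpness, and derives necessary and sufficient conditions for recurrent stationary policies and for a class of smooth programs. Section 4 treats nonconvex programs, including integer programs, whose stages are linked only through the payoffs. Section 5 finds the exponent $n/2$ for smooth repeated problems whose distribution must be learned. Section 6 concludes.

## 2. Proper Efficiency for Problems with Recourse

Let $T=\prod_{k\ge0}T_k$ be a product of standard Borel spaces, with scenarios $t=(t_0,t_1,\dots)$ and a probability measure $P$. Let $\mathcal F_k$ be generated by $t_0,\dots,t_k$, and let $E_k$ denote conditional expectation given $\mathcal F_k$.

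For each $t$, let $X(t)\subseteq\prod_k\mathbb R^{n_k}$ be a set of feasible decision sequences. A *policy* is a sequence $x=(x_k)$ of $\mathcal F_k$-measurable decisions with $x(t)\in X(t)$ for every $t$. The stage payoff $f_k$ is a Borel function of $(x_0,\dots,x_k,t_0,\dots,t_{k+1})$ with values in $[0,1]$ on feasible sequences. Throughout, $0<\gamma<1$ and $h=1-\gamma$. We consider the vector maximum problem
$$\max\ y_x(t)=h\sum_{k\ge0}\gamma^kf_k(x,t)\quad\text{over all policies }x\tag{VMP}$$
and denote its set of outcomes by $Y$. The problem is *convex* if each $X(t)$ is convex and each $f_k(\cdot,t)$ is concave on it.

Fix a policy $\bar x$ with outcome $\bar y$. The worst loss caused by changing to $y\in Y$ is
$$\ell(y)=\sup_{t\in T}\,(\bar y(t)-y(t))^+.$$

**Definition 1 (after Engau [3]).** For $0<\epsilon<1$, the *tradeoff bound* of $\bar x$ is
$$\delta(\epsilon)=\inf\{\delta\ge0:\ P(y-\bar y>\delta\,\ell(y))<\epsilon\text{ for all }y\in Y\}.$$
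The policy is *properly efficient almost everywhere* if $\delta(\epsilon)<\infty$ for every $\epsilon$.

This is the tradeoff condition of [3, Definition 4] with $P$ as reference measure. As there, the exceptional set may depend on $y$. The condition implies that any outcome $y\ge\bar y$ equals $\bar y$ almost surely. If every $T_k$ is finite and $P$ has full support, then $T$ is compact, $Y\subseteq\mathcal C(T)$, and efficiency holds in the pointwise sense of [3].

We call a random variable $W\ge0$ *attainable* if for all small $\kappa>0$ there is $y_\kappa\in Y$ such that
$$y_\kappa-\bar y\ge\kappa(W-1)-o(\kappa)\quad\text{uniformly on }T.$$

**Lemma 1.**

(i) *Let $Z\ge0$ satisfy $E[Z(\ell(y)+y-\bar y)]\le\ell(y)$ for all $y\in Y$. If $a>0$ and $P(Z<a)\le\epsilon/2$, then $\delta(\epsilon)\le2/(a\epsilon)$.*

(ii) *If $W$ is attainable, then $P(W>1+\delta(\epsilon))\le\epsilon$.*

*Proof.* (i) The variable $Z(\ell(y)+y-\bar y)$ is nonnegative, so Markov's inequality gives
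$$P(y-\bar y>\delta\ell(y),\ Z\ge a)\le\frac1{a(1+\delta)}.$$
This also holds if $\ell(y)=0$, because the variable then vanishes almost surely. Take $\delta=2/(a\epsilon)$.

(ii) We have $\ell(y_\kappa)\le\kappa+o(\kappa)$. If $\delta'>\delta>\delta(\epsilon)$ and $\kappa$ is small, then $W>1+\delta'$ implies $y_\kappa-\bar y>\delta\ell(y_\kappa)$. Hence $P(W>1+\delta')<\epsilon$. Let $\delta'$ decrease to $\delta(\epsilon)$. □

The choice $Z=1$ gives the following form of [3, Theorem 4].

**Proposition 1.** *A policy that maximizes $E\,y_x$ is properly efficient almost everywhere.*

We use two standard facts. First, a centered random variable $V$ with values in an interval of length $c$ satisfies $Ee^{\lambda V}\le e^{\lambda^2c^2/8}$. Consequently, a martingale $M$ with $M_0=0$ whose increments lie conditionally in intervals of lengths $c_k$ satisfies
$$P(\inf_kM_k\le-a)\le\exp\Big(-2a^2\Big/\sum_kc_k^2\Big)$$
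for $a>0$ [6]. Second, almost surely, a square-integrable martingale converges if its predictable variation $\langle M\rangle_N$ stays bounded, and it is $o(\langle M\rangle_N)$ otherwise [15].

## 3. Proper Efficiency for Convex Problems

We measure the departure from expected-value optimization by what can be gained from changing the policy at a given stage.

**Definition 2.** A *revision* of $\bar x$ at stage $k$ is a pair $(x,s)$. Here $x$ is a policy that agrees with $\bar x$ before stage $k$, and $s>0$ is an $\mathcal F_k$-measurable scale such that $|f_j(x,t)-f_j(\bar x,t)|\le s(t)$ for all $j$ and $t$. The *rate* of the revision is
$$\frac{E_k[y_x-\bar y]}{\gamma^ks}.$$
The *conditional regret* $\rho_k$ is the essential supremum of the rates with $s=1$. The *relative regret* $\theta_k$ is the essential supremum of all rates.

The trivial revision $(\bar x,1)$ shows that $0\le\rho_k\le\theta_k\le1$. The quantity $\rho_k$ is the usual gap between the optimal value-to-go and that of $\bar x$. The quantity $\theta_k$ also detects small changes that are profitable relative to their size.

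**Theorem 1.** *Let (VMP) be convex. Every policy satisfies*
$$P\left(h\sum_{k\ge0}\theta_k^2>12\log\frac{1+\delta(\epsilon)}{\eta}\right)\le\epsilon+\eta\qquad\text{for all }\epsilon,\eta\in(0,1).$$
*In particular, if the policy is properly efficient almost everywhere, then $\sum_k\rho_k^2\le\sum_k\theta_k^2<\infty$ almost surely.*

The proof constructs a competitor that blends a small amount of a revision into $\bar x$ at each stage and reinvests its gains. The difficulty is that the result of a revision may never be fully known, while the competitor's loss must be controlled in every scenario. We therefore size each stake by the capital that is already guaranteed.

*Proof.* Fix $N$. For each $k<N$, take a revision $(x^k,s_k)$ at stage $k$ with $\inf_Ts_k>0$ and rate $r_k\in[0,1]$. Put
$$d_{k,j}=\frac{f_{k+j}(x^k,\cdot)-f_{k+j}(\bar x,\cdot)}{s_k},\qquad D_k=h\sum_{j\ge0}\gamma^jd_{k,j},\qquad a_k=\frac{hr_k}{6}.$$
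Then $d_{k,j}$ is $\mathcal F_{k+j+1}$-measurable and $|d_{k,j}|\le1$. Moreover, $y_{x^k}-\bar y=\gamma^ks_kD_k$ and $E_kD_k=r_k$.

*Step 1: The competitor.* For $m\ge k$, define the $\mathcal F_m$-measurable lower estimate
$$D_{k,m}=h\sum_{j<m-k}\gamma^jd_{k,j}-\gamma^{m-k}.$$
It equals $-1$ for $m=k$, is nondecreasing in $m$, and satisfies $0\le D_k-D_{k,m}\le2\gamma^{m-k}$. For $m\le N$, define recursively
$$G_m=1+\sum_{k<m}a_kG_kD_{k,m},\qquad W_m=1+\sum_{k<m}a_kG_kD_k.$$
Each $G_m$ is bounded and $\mathcal F_m$-measurable. Induction gives
$$G_{m+1}\ge(1-h/6)G_m>0,\qquad W_m\ge G_m.\tag{1}$$

Let $\lambda_k=\kappa a_kG_k/(\gamma^ks_k)$. For small $\kappa>0$ these weights sum to at most one everywhere, so
$$x=\bar x+\sum_{k<N}\lambda_k(x^k-\bar x)$$
is feasible. It is a policy, because its component $x_j$ involves $\lambda_k$ only for $k\le j$. By concavity,
$$y_x-\bar y\ge\sum_{k<N}\lambda_k\gamma^ks_kD_k=\kappa(W_N-1).\tag{2}$$
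Thus $W_N$ is attainable.

*Step 2: A pathwise growth estimate.* Let $\beta=\gamma/(1-h/6)$, so that $\sum_{j\ge1}\beta^j=6\gamma/(5h)$. By (1), the ratio $q_m=G_m/W_m\in(0,1]$ satisfies
$$1-q_m\le\frac{2}{G_m}\sum_{k<m}a_kG_k\gamma^{m-k}\le2\sum_{k<m}a_k\beta^{m-k}.$$
We have $W_{m+1}=W_m(1+a_mq_mD_m)$. Using $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, and then $2a_ka_m\le a_k^2+a_m^2$, we obtain
$$\begin{aligned}\log W_N&\ge\sum_{m<N}a_mD_m-\sum_{m<N}a_m^2-2\sum_{k<m<N}a_ka_m\beta^{m-k}\\&\ge\sum_{k<N}a_kD_k-\frac{12}{5h}\sum_{k<N}a_k^2.\end{aligned}\tag{3}$$

*Step 3: Concentration of the overlapping returns.* For integers $0\le i\le j$, let
$$L_{j,i}=-\sum_{\substack{k<N\\ k\equiv i\ (\mathrm{mod}\ j+1)}}\left(\frac{a_k}{h}(d_{k,j}-E_kd_{k,j})+\frac{a_k^2}{2h^2}\right).$$
The term with index $k$ is $\mathcal F_{k+j+1}$-measurable, so it is known at the next index of the same sum. Hoeffding's lemma and successive conditioning give $Ee^{L_{j,i}}\le1$. The weights $h^2\gamma^j$ sum to one over all pairs $(j,i)$. By convexity of the exponential, $Ee^L\le1$ for
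$$L=\sum_{j\ge0}\sum_{i=0}^jh^2\gamma^jL_{j,i}=-\sum_{k<N}a_k(D_k-r_k)-\frac1{2h}\sum_{k<N}a_k^2.$$
Substitution into (3) gives
$$\log W_N\ge-L+\left(\frac16-\frac{29}{360}\right)h\sum_{k<N}r_k^2.$$
The constant exceeds $1/12$, and therefore
$$E\left[W_N^{-1}\exp\left(\frac h{12}\sum_{k<N}r_k^2\right)\right]\le1.\tag{4}$$

*Step 4: Passage to the limit.* Markov's inequality, (4) and Lemma 1(ii) prove the asserted bound with $\sum_{k<N}r_k^2$ in place of $\sum_k\theta_k^2$.

Revisions at stage $k$ can be pasted along events in $\mathcal F_k$. Their rates are thus directed upward, and some sequence of them increases almost surely to $\theta_k$. Replace the $i$th revision by the trivial one wherever its rate is negative or its scale is below $c_i$. Here $c_i>0$ is chosen so that the latter event has probability at most $2^{-i}$. The resulting revisions meet our requirements, and their rates still converge almost surely to $\theta_k$. Fatou's lemma, followed by $N\to\infty$, proves the inequality. The last assertion follows because $\epsilon$ and $\eta$ are arbitrary. □

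Convexity is used only to obtain (2). The theorem therefore also holds for nonconvex problems if competitors may randomize and outcomes are averaged over this randomization. The competitor then switches to $x^k$ at stage $k$ with probability $\lambda_k$.

The next example shows that the exponent $2$, the factor $h$ and the logarithm are all of the right order.

**Example 1.** Let $\gamma\ge1/2$, and divide the stages into consecutive blocks $I_0,I_1,\dots$ of length $\nu=\lceil1/h\rceil$. The only random data are independent signs $\omega_b=t_{(b+1)\nu}$ with means $\mu_b\in[0,1/2]$, where $M=\sum_b\mu_b^2<\infty$. Let $x_k\in[0,1]$, let $f_j=1/2$ on $I_0$, and let
$$f_j=\frac12+\frac{\omega_b}{2\nu}\sum_{k\in I_b}x_k\qquad\text{for }j\in I_{b+1}.$$

Take $\bar x=0$. Choosing the decision $1$ for the rest of the current block shows that
$$\rho_k\ge\gamma^{2\nu}\mu_b\,\frac{(b+1)\nu-k}{2\nu}\qquad\text{for }k\in I_b.$$
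Since $\gamma^{2\nu}\ge1/64$, we have $M\le Ch\sum_k\rho_k^2$ with an absolute constant $C$.

Under the distribution $Q$ of fair signs, every outcome has mean $1/2$. Hence $Q(y-\bar y>\delta\ell(y))\le1/(1+\delta)$. Also $E_Q(dP/dQ)^2=\prod_b(1+\mu_b^2)\le e^M$. The Cauchy–Schwarz inequality gives $1+\delta(\epsilon)\le e^M/\epsilon^2$, so
$$\log(1+\delta(\epsilon))\le Ch\sum_k\rho_k^2+2\log(1/\epsilon).$$
For suitable $\mu_b$, this policy is properly efficient almost everywhere although $\sum_k\rho_k^p=\infty$ for every $0<p<2$. ◇

### 3.1. Characterization Using Expected Values

Square-summability is not sufficient in general, since a single dominated decision already destroys efficiency. For recurrent stationary policies, however, Theorem 1 gives a full converse of Proposition 1.

Call (VMP) *time-homogeneous* if it has the following form. The variables $t_1,t_2,\dots$ are identically distributed and independent of each other and of $t_0$. A state in $T_0$ evolves by $\xi_0=t_0$ and $\xi_{k+1}=\Phi(\xi_k,x_k,t_{k+1})$ with a Borel map $\Phi$. The constraints are $x_k\in A(\xi_k)$, and the payoffs are $f_k=f(\xi_k,x_k,t_{k+1})$.

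A policy is *stationary* if $\bar x_k=\pi(\xi_k)$ for a Borel map $\pi$. It is *recurrent* if, for every Borel set $B$, its state visits $B$ infinitely often almost surely on $\{\xi_0\in B\}$. This holds if the initial state is a fixed recurrent state. By Poincaré's recurrence theorem, it also holds if the initial distribution is invariant.

**Corollary 1.** *In a convex time-homogeneous problem, a recurrent stationary policy is properly efficient almost everywhere if and only if it maximizes the expected value over all policies.*

*Proof.* Sufficiency is Proposition 1. For necessity, suppose that $Ey_x>E\bar y$. Let $r(\xi)$ be the mean of $y_x-\bar y$ when $t_0=\xi$, and choose $c>0$ with $P(r(\xi_0)>c)>0$. Following $\bar x$ before stage $k$ and then restarting $x$ from the state $\xi_k$ is a revision with scale $1$ and rate $r(\xi_k)$. By recurrence, $\rho_k>c$ infinitely often with positive probability. By Theorem 1, $\bar x$ is not properly efficient almost everywhere. □

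In such problems, a recurrent stationary rule obtained from robust or risk-averse dynamic programming has unbounded tradeoffs whenever it gives up any expected value.

The compromise proposed in [3] is applied to the total payoff and does preserve proper efficiency. The next result shows that its caution must wear off. Let $R$ be a real-valued monotone functional on bounded measurable functions such that $R(y-c)\ge R(y)-c$ for constants $c\ge0$. Examples are lower-tail conditional value-at-risk and the Tchebycheff term $R(y)=-\sup_tv(t)(u(t)-y(t))$ with bounded $u$ and $0\le v\le1$.

**Corollary 2.** *Let (VMP) be convex and let $\bar x$ maximize $Ey+\alpha R(y)$, where $\alpha\ge0$. Then $\bar x$ is properly efficient almost everywhere, and*
$$h\sum_{k\ge0}E\theta_k^2\le12\log(1+\alpha).$$

*Proof.* Since $y\ge\bar y-\ell(y)$, optimality gives $E(y-\bar y)\le\alpha\ell(y)$. Lemma 1(i) thus applies with $Z=1/(1+\alpha)$. The competitor in (2) has loss at most $\kappa$, so $EW_N\le1+\alpha$. Jensen's inequality and (4) give
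$$\frac h{12}\sum_{k<N}Er_k^2\le E\log W_N\le\log(1+\alpha).$$
Pass to the limit as in Step 4. □

Eventual risk neutrality is known for exponential utility in finite models [10]. Corollary 2 gives a quantitative statement of this kind that allows nonsmooth criteria and scenario-dependent benchmarks.

### 3.2. Characterization Using Euler Residuals

For smooth problems we can also characterize nonstationary policies. Consider a convex problem in which every decision ranges over a compact convex set $X\subseteq\mathbb R^n$, and each payoff is a revenue less an adjustment cost:
$$f_k=\varphi_k(x_k,t_0,\dots,t_{k+1})-c_k(x_{k-1},x_k,t_0,\dots,t_k).\tag{5}$$
Here $x_{-1}$ is fixed. Assume that $\varphi_k$ and $c_k$ are continuously differentiable in the decisions, and that both partial gradients of $f_k$ have norm at most $L$.

Along $\bar x$, the marginal payoff
$$m_k=\nabla_{x_k}f_k+\gamma\nabla_{x_k}f_{k+1}$$
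is $\mathcal F_{k+1}$-measurable and has norm at most $2L$. Let $\Sigma_k$ be its conditional covariance given $\mathcal F_k$. The *Euler residual* $e_k$ is the projection of $E_km_k$ onto the tangent cone of $X$ at $\bar x_k$.

**Theorem 2.** *In this setting, proper efficiency almost everywhere implies that $\sum_k|e_k|^2<\infty$ almost surely. The two conditions are equivalent if there is $\sigma>0$ such that $\Sigma_k\succeq\sigma^2I$ and $|e_k|\le\sigma^2/(8L)$ almost surely for all $k$.*

*Proof.* For $z\in X$ and $0<\lambda\le1$, change only $\bar x_k$, to $\bar x_k+\lambda(z-\bar x_k)$. This is a revision with scale $L\lambda|z-\bar x_k|$, where we use scale $1$ if $z=\bar x_k$. On $\{z\ne\bar x_k\}$, its rate tends to
$$\frac hL\,E_km_k\cdot\frac{z-\bar x_k}{|z-\bar x_k|}\qquad\text{as }\lambda\to0.$$
Taking the supremum over a countable dense set of $z$, and using $\theta_k\ge0$, gives $\theta_k\ge h|e_k|/L$. Theorem 1 proves the first assertion.

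For the converse, put
$$u_k=e_k^\top\Sigma_k^{-1}(m_k-E_km_k),\qquad Z_N=\prod_{k<N}(1-u_k).$$
Then $E_ku_k=0$ and $|u_k|\le4L|e_k|/\sigma^2\le1/2$, so $Z_N$ is a positive martingale. If $\sum_k|e_k|^2<\infty$ almost surely, then $\sum_ku_k$ and $\sum_ku_k^2$ converge almost surely. Hence $Z_N$ has an almost surely positive limit $Z$.

By Moreau's decomposition, $E_k[(1-u_k)m_k]=E_km_k-e_k$ belongs to the normal cone of $X$ at $\bar x_k$. Given a policy $x$ with outcome $y$, let
$$V_N=\ell(y)+h\sum_{k<N}\gamma^km_k\cdot(x_k-\bar x_k).\tag{6}$$
It follows that $Z_NV_N$ is a supermartingale. By concavity,
$$0\le\ell(y)+y-\bar y\le V_N+2L\operatorname{diam}(X)\gamma^N.$$
Multiplying by $Z_N$ and applying Fatou's lemma gives $E[Z(\ell(y)+y-\bar y)]\le\ell(y)$. Lemma 1(i) completes the proof. □

## 4. Proper Efficiency for Nonconvex Problems

With indivisible decisions and no randomization, stakes cannot be made arbitrarily small. A converse nevertheless holds in the limit $\gamma\to1$.

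We say that (VMP) has *free recourse* if $X(t)=\prod_kX_k(t_0,\dots,t_k)$ and each $f_k$ depends on the decisions only through $(x_{k-1},x_k)$. The sets $X_k$, the bounded payoffs and the distribution $P$ are otherwise arbitrary. Integer decisions and fixed switching costs are allowed.

**Theorem 3.** *Let (VMP) have free recourse, and suppose that a policy $x^*$ with outcome $y^*$ maximizes the expected value. For $\epsilon,\eta\in(0,1)$, put*
$$K=4h+\sqrt{8h\log(1/\eta)}.$$
*Then every policy $\bar x$ satisfies*
$$P\big(-K\le y^*-\bar y\le\delta(\epsilon)K\big)\ge1-\epsilon-\eta.$$

*Proof.* Let
$$C_k=h\sum_{j<k}\gamma^j\big(f_j(x^*,\cdot)-f_j(\bar x,\cdot)\big),\qquad0\le k\le\infty.$$
Take $A\in\mathcal F_k$ and a possibly infinite stopping time $\tau\ge k$. Consider the policy that uses $\bar x_j$ on $A\cap\{k\le j<\tau\}$ and $x_j^*$ otherwise. It is feasible by free recourse. Only its payoffs in stages $k$ and $\tau$ can involve decisions from both policies, so its outcome $y'$ satisfies
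$$y^*-y'\le\mathbf 1_A(C_\tau-C_k+2h\gamma^k).$$
Since $x^*$ is optimal and $A$ is arbitrary, $E_kC_\tau\ge C_k-2h\gamma^k$.

The lower Snell envelope $U_k=\operatorname{ess\,inf}_{\tau\ge k}E_kC_\tau$ is a submartingale [15], and we have shown that
$$C_k-2h\gamma^k\le U_k\le C_k.$$
In particular, $U_{k+1}\in[C_k-3h\gamma^k,\ C_k+h\gamma^k]$. The squared lengths of these intervals sum to at most $16h$. Set $a=\sqrt{8h\log(1/\eta)}$. Hoeffding's inequality for the martingale part of $U$ gives
$$P\big(\inf_k(U_k-U_0)\le-a\big)\le\eta.$$
Let $\tau_0$ be the first $k$ with $C_k<-a-2h$. As $U_0\ge-2h$, we obtain $P(\tau_0<\infty)\le\eta$.

Now follow $x^*$ before stage $\tau_0$ and $\bar x$ from then on, and call the outcome $y$. If $\tau_0<\infty$, then
$$y-\bar y\ge C_{\tau_0-1}-2h\ge-K.$$
If $\tau_0=\infty$, then $y=y^*$ and $y-\bar y=C_\infty\ge-K$. Thus $\ell(y)\le K$, and Definition 1 gives $P(y-\bar y>\delta(\epsilon)K)\le\epsilon$. Intersecting the complementary event with $\{\tau_0=\infty\}$ proves the claim. □

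Hence, if for each $\epsilon$ the tradeoff bounds of a family of policies remain bounded as $\gamma\to1$, then $y^*-\bar y\to0$ in probability. No ergodicity is needed.

**Example 2.** Let $x_k\in\{0,1\}$ and $f_k=(1+x_kt_{k+1})/2$, where $t_1,t_2,\dots$ are independent signs. Take $\bar x=0$.

Suppose first that all signs have mean $\mu\in(0,1)$, so that $\rho_k=\mu/2$. Let $k$ be the earliest stage at which a competitor chooses $1$ after some history. Its gain is at most $\gamma^k/2$ in every scenario, while its worst loss is at least $h\gamma^k/2$. Hence $\delta(\epsilon)\le1/h$, and Theorem 1 fails without convexity.

Suppose instead that the first $\lceil1/h\rceil$ signs have mean $\sqrt h/2$ and the others are fair. The argument of Example 1 gives $1+\delta(\epsilon)\le2/\epsilon^2$. For the optimal policy $x^*=1$, the difference $y^*-\bar y$ has mean at least $\sqrt h/8$ and variance at most $h/4$. By Cantelli's inequality, it exceeds $\sqrt h/16$ with probability at least $1/65$. The order $\sqrt h$ in Theorem 3 is therefore optimal. ◇

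## 5. Proper Efficiency for Unknown Distributions

When the distribution is estimated from data, errors of order $k^{-1/2}$ are typical, and these just fail to be square-summable. We now determine how fast the resulting tradeoffs grow.

Let $T_0$ be a singleton, and let $t_1,t_2,\dots$ be independent with a common law $p$ on a compact metric space $S$. Each decision ranges over a compact convex set $X\subseteq\mathbb R^n$, and $f_k=f(x_k,t_{k+1})$. Assume that $f$ and its first two derivatives in $x$ are jointly continuous for $x$ in a neighborhood of $X$, and that $\nabla^2f$ is negative definite.

Let $x_p$ maximize $F_p(x)=\int f(x,\cdot)\,dp$ over $X$. Call $p$ *regular* if $x_p$ is an interior point of $X$ and the covariance $\Sigma$ of $\nabla f(x_p,\cdot)$ under $p$ is nonsingular. Write $\delta_N^p(\epsilon)$ for the tradeoff bound when only the first $N$ stage payoffs are counted.

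Fix any probability measure $q$ with full support on $S$. The *sample average policy* is $\bar x_k=x_{q_k}$, where $q_k$ is the average of $q$ and the $k$ point masses at $t_1,\dots,t_k$. It does not depend on $p$.

**Theorem 4.** *In this setting, let $p$ be regular and $0<\epsilon<1$.*

(i) *The sample average policy satisfies $1+\delta_N^p(\epsilon)=N^{n/2+o(1)}$.*

(ii) *For every policy and every $\eta>0$, there is a regular $p'$ with $|dp'/dp-1|\le\eta$ such that $1+\delta_N^{p'}(\epsilon)\ge N^{n/2-\eta}$ for all large $N$.*

*Proof.* Let $H=-\nabla^2F_p(x_p)$. After a linear change of variables, we may assume that $H\Sigma^{-1}H=I$, that is, $\Sigma=H^2$. Then $\psi=H^{-1}\nabla f(x_p,\cdot)$ is bounded and has mean zero and identity covariance under $p$. Let $\bar\psi_k$ be its average over $t_1,\dots,t_k$, and write $g_k=\nabla f(\bar x_k,t_{k+1})$.

If $u_k$ is $\mathcal F_{k+1}$-measurable and $|u_k|\le1/2$, the martingale strong law gives, almost surely,
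$$\log\prod_{k<N}(1+u_k)=\sum_{k<N}E_k\log(1+u_k)+o\Big(\sum_{k<N}E_ku_k^2\Big)+O(1).\tag{7}$$
We combine this with $\log(1+u)=u-u^2/2+O(|u|^3)$. Below, $\eta>0$ is small.

*Step 1: A lower bound for any policy.* We claim that there is $r>0$ with the following property. For every $p'$ with $dp'/dp$ uniformly close enough to $1$, and for every policy, there are variables $W_N$, attainable in the $N$-stage problem, such that
$$\log W_N\ge\left(\tfrac12-\eta\right)\sum_{k<N}\min\{|\bar x_k-x_{p'}|,r\}^2-O(1)\tag{8}$$
almost surely under $p'$.

Put $v_k=x_{p'}-\bar x_k$ and $u_k=w_k\cdot g_k$, where
$$w_k=\begin{cases}H^{-1}v_k&\text{if }|v_k|\le R,\\ cv_k&\text{otherwise.}\end{cases}$$
In the first case, both $E_ku_k$ and $E_ku_k^2$ equal $(1+o(1))|v_k|^2$, uniformly as $R\to0$ and $p'\to p$. Fix $R$ and the neighborhood of $p$ so small that in this case $\bar x_k$ lies in a fixed compact subset of the interior of $X$, $|u_k|\le1/2$, and
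$$E_k\log(1+u_k)\ge(1-\eta)|v_k|^2/2.$$

In the second case, let $\mu>0$ be a common modulus of strong concavity of the functions $f(\cdot,\tau)$, $\tau\in S$. Then $E_ku_k\ge c\mu|v_k|^2$. For a small fixed $c>0$, we have $|u_k|\le1/2$ and $E_k\log(1+u_k)\ge c\mu|v_k|^2/2$.

In both cases $E_ku_k^2$ is at most a constant times $E_k\log(1+u_k)$. Thus (7) proves (8) for $W_N=\prod_{k<N}(1+u_k)$ and $r^2=c\mu R^2$. The decisions $\bar x_k+\kappa W_kw_k/(h\gamma^k)$, $k<N$, are feasible for small $\kappa$. They change the outcome by $\kappa(W_N-1)+O(\kappa^2)$ uniformly, so $W_N$ is attainable.

*Step 2: The errors of the sample average policy.* The uniform laws of large numbers for $f$ and $\nabla^2f$, together with the first-order condition, give almost surely
$$\bar x_k\to x_p,\qquad\bar x_k-x_p=(I+o(1))\big(\bar\psi_k+O(1/k)\big).$$
We have $E|\bar\psi_k|^2=n/k$. For $j\le k$,
$$\operatorname{Cov}(|\bar\psi_j|^2,|\bar\psi_k|^2)=(j/k)^2\operatorname{Var}|\bar\psi_j|^2=O(k^{-2}).$$
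So $\sum_{1\le k<N}|\bar\psi_k|^2$ has mean $n\log N+O(1)$ and variance $O(\log N)$. It follows that
$$J_N=\sum_{k<N}|\bar x_k-x_p|^2\quad\text{satisfies}\quad J_N/\log N\to n\quad\text{in probability}.\tag{9}$$
For $p'=p$, the truncation in (8) affects only finitely many terms. Hence (8), (9) and Lemma 1(ii) prove the lower bound in (i).

*Step 3: The upper bound in (i).* Fix a history up to stage $k$ and a point $z\in X$, and let $\phi=(z-\bar x_k)\cdot\nabla f(\bar x_k,\cdot)$. Optimality gives $\int\phi\,dq_k\le0$, so $\min\phi\le0$. These functions $\phi$ lie in a finite-dimensional subspace of $\mathcal C(S)$. On this subspace the supremum norm and the $L^1(q_k)$ norm are equivalent, because $q_k$ has full support. Since $\int|\phi|\,dq_k\le2\max(-\phi)$, there is a least finite $M_k\ge0$ with
$$\max\phi\le M_k\max(-\phi)\qquad\text{for all }z\in X.$$
It is $\mathcal F_k$-measurable, as a countable dense set of $z$ suffices.

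If $\bar x_k$ lies in a fixed small ball around $x_p$, define
$$\zeta_k=1-(E_kg_k)^\top\operatorname{Cov}_k(g_k)^{-1}(g_k-E_kg_k).$$
Then $\zeta_k\in[1/2,3/2]$, $E_k\zeta_k=1$ and $E_k[\zeta_kg_k]=0$. Otherwise define $\zeta_k=1/(1+M_k)$.

For any competitor, define $V_k$ by (6) with $m_k=g_k$. By concavity, $V_N\ge\ell(y)+y-\bar y\ge0$ on all of $T$. Each increment is nonpositive for some value of the next observation, so backward induction gives $V_k\ge0$ everywhere for $k\le N$. Therefore
$$V_{k+1}-V_k\le M_k\max_{t_{k+1}}(V_k-V_{k+1})\le M_kV_k.$$
Both definitions of $\zeta_k$ thus give $E_k[\zeta_kV_{k+1}]\le V_k$. Hence $Z_N=\prod_{k<N}\zeta_k$ satisfies the hypothesis of Lemma 1(i).

Almost surely, the second definition is used only finitely often. Moreover, $\zeta_k\to1$ uniformly in $t_{k+1}$, and $E_k(\zeta_k-1)^2=(1+o(1))|\bar x_k-x_p|^2$. By (7),
$$-\log Z_N=\left(\tfrac12+o(1)\right)J_N+O(1).$$
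Now (9) gives $P(Z_N<N^{-n/2-\eta})\to0$, and Lemma 1(i) completes the proof of (i).

*Step 4: Proof of (ii).* For $z$ in the closed ball $B\subseteq\mathbb R^n$ of small radius $b\le r/2$ about $0$, let $p_z=(1+z\cdot\psi)p$. These laws are regular, and $\psi$ has mean $z$ under $p_z$. By the implicit function theorem, $\chi(z)=x_{p_z}$ is continuously differentiable with derivative $I$ at $0$. For small $b$, it is therefore a diffeomorphism near $B$, with
$$|\chi(z)-\chi(z')|\ge(1-\eta)|z-z'|\qquad\text{on }B.$$

Given any policy, let $\hat z_k=\chi^{-1}(\bar x_k)$ if $\bar x_k\in\chi(B)$, and let $\hat z_k=0$ otherwise. For $|z|\le b/2$, the set $\chi(B)$ contains the ball of radius $(1-\eta)b/2$ about $\chi(z)$. In both cases we obtain
$$(1-\eta)|\hat z_k-z|\le\min\{|\bar x_k-x_{p_z}|,r\}.\tag{10}$$

Let $P_z$ be the product law with marginals $p_z$. Let $Q$ be the law under which $t_{k+1}$ has conditional distribution $p_{\hat z_k}$; it does not depend on $z$. Let $\Lambda_N^z$ be the density of $P_z$ with respect to $Q$ on $\mathcal F_N$. Then $1/\Lambda_N^z=\prod_{k<N}(1+u_k)$, where
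$$u_k=\frac{(\hat z_k-z)\cdot\psi(t_{k+1})}{1+z\cdot\psi(t_{k+1})}.$$
Under $P_z$, we have $E_ku_k=0$, $|u_k|=O(b)$ and $E_ku_k^2=(1+O(b))|\hat z_k-z|^2$. For small $b$, (7) gives
$$\log\Lambda_N^z\le\left(\tfrac12+\eta\right)\sum_{k<N}|\hat z_k-z|^2+O(1).\tag{11}$$

We now use Rissanen's volume argument [17]. Let $A_N^z=\{|\bar\psi_N-z|\le N^{-1/2}\log N\}$. By Chebyshev's inequality, its complement has $P_z$-probability $O((\log N)^{-2})$, uniformly in $z$. By Fubini's theorem,
$$\int_BP_z\big(A_N^z,\ \Lambda_N^z\le N^{n/2-\eta}\big)\,dz\le N^{n/2-\eta}\int_BQ(A_N^z)\,dz=O\big(N^{-\eta}(\log N)^n\big).$$
Both bounds are summable along powers of two. For almost every $z$, the Borel–Cantelli lemma therefore shows that, $P_z$-almost surely, $\Lambda_N^z>N^{n/2-\eta}$ for all large powers of two.

Fix such a $z$ with $|z|\le b/2$. By (11) and the monotonicity of its sum,
$$\liminf_{N\to\infty}\frac1{\log N}\sum_{k<N}|\hat z_k-z|^2\ge\frac{n-2\eta}{1+2\eta}\qquad P_z\text{-almost surely}.$$
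Combining this with (10), (8) and Lemma 1(ii) gives
$$\liminf_{N\to\infty}\frac{\log(1+\delta_N^{p_z}(\epsilon))}{\log N}\ge\left(\tfrac12-\eta\right)(1-\eta)^2\,\frac{n-2\eta}{1+2\eta}.$$
Since $\eta$ and then $b$ can be chosen arbitrarily small, (ii) follows. □

## 6. Conclusion

Proper efficiency almost everywhere was introduced as a property that expected-value solutions retain when there are uncountably many scenarios. For discounted programs with recourse, it also constrains every other method to approach expected-value optimization. Our results have four consequences.

1. In convex time-homogeneous programs, bounded tradeoffs and expected-value optimality are equivalent for recurrent stationary policies.
2. In general convex programs, a compromise with robustness keeps tradeoffs bounded only if it is transient. Its total squared regret is at most logarithmic in the tradeoff bound.
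3. With free recourse and an attained optimum, convexity is unnecessary in the limit $\gamma\to1$. Policies with uniformly bounded tradeoffs have asymptotically the same outcomes as an expected-value maximizer.
4. In regular smooth repeated problems, not knowing the distribution costs tradeoffs of order $N^{n/2+o(1)}$. The exponent depends only on the number of decision variables.

Proper efficiency concerns ratios, and the gains constructed in Theorem 1 may be small in absolute terms. Those in Theorem 3 are, with high probability, the full difference from the optimal outcome. It remains open how far that theorem extends to nonconvex programs whose constraints link successive decisions.
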